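# Optimal sequential tests of conditional coverage for multi-step time series forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a failure of conditional coverage can be detected in $h$-step-ahead prediction intervals. Consecutive forecasts overlap, so their miscoverage indicators can be dependent even when every interval is correct. Existing finite-sample tests split the forecasts into $h$ subsequences, which divides the rate of evidence by $h$. We determine the optimal rate. We show that every valid test is matched by a delayed betting recursion that may be stopped at any time. A single such recursion attains the best possible exponential rate against every stationary ergodic alternative, with arbitrary side information. For small violations, under a nondegeneracy condition, this rate equals that of the best asymptotic test with optimal instruments. For independent indicators with coverage error $\delta$, we find the rate uniformly in $\delta$ as $h\to\infty$. The required sample size then scales as $\delta^{-2}+h\delta^{-1}$, whereas splitting needs $h\delta^{-2}$.

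## 1 Introduction

Online conformal methods build prediction intervals whose coverage, averaged over time, reaches the nominal level on every data sequence (Gibbs and Candès, 2021; Angelopoulos et al., 2023). Wang and Hyndman (2024) extend this guarantee to multi-step forecasting. They caution that it does not give coverage conditional on the information at the forecast origin, and they advise users to examine exceedances under critical operating conditions. Conditional guarantees are available under mixing and smoothness assumptions (He and Yang, 2026), while tight control of average coverage can itself harm conditional coverage (Gui et al., 2026). In practice, conditional coverage must therefore be checked on data. At one step this is classical (Christoffersen, 1998). At horizon $h$, the check has to allow for the dependence up to lag $h-1$ that Wang and Hyndman exploit in their method.

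One line of work handles this dependence asymptotically, by estimating a long-run variance (Hansen and Hodrick, 1980; Diebold and Mariano, 1995; Giacomini and White, 2006). Hansen (1985) and Hansen et al. (1988) give the efficiency bound over all choices of instruments. These tests need regularity conditions beyond the null hypothesis, and they can be badly oversized at longer horizons (Harvey et al., 1997).

A second line obtains finite-sample validity by treating the $h$ residue classes of forecast origins separately (Diebold et al., 1998). Henzi and Ziegel (2022) average $h$ products of e-values, and allow for the worst case of the pending outcomes when stopping. Arnold et al. (2023) and Choe and Ramdas (2024a,b) develop other ways to combine the classes under optional stopping. The device remains in use in recent work on inflation forecasts (Grob et al., 2026) and conformal model selection (Li and Zhu, 2026).

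In these procedures, evidence grows as though only one forecast in $h$ had been observed. The loss may look unavoidable, since the null hypothesis allows the indicators to be constant over blocks of length $h$. To our knowledge, neither the best achievable rate nor a test attaining it was known for $h\ge2$.

Our results come in three parts. First, we give a recursion that is valid at all stopping times and matches every valid test (Theorem 1). Second, and principally, we construct one test that is optimal against all stationary ergodic alternatives, with a matching converse (Theorem 2). Third, we evaluate the optimal rate with sharp constants. For small violations it is given by Hansen's bound (Theorem 3). For independent indicators and long horizons, the horizon enters the sample size additively, and the gain over splitting can be the full factor $h$ (Theorem 4).

We build on log-optimal betting and universal mixtures (Kelly, 1956; Algoet and Cover, 1988; Algoet, 1992) and on their role in testing (Ramdas et al., 2020; Grünwald et al., 2024; Larsson et al., 2025). Our dual processes are analogous to the prices used in trading with delayed information (Kabanov and Stricker, 2006) and in stochastic growth models (Evstigneev and Schenk-Hoppé, 2008). Additive effects of delay are familiar in stochastic online learning (Joulani et al., 2013).

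## 2 Sequential testing with overlapping forecasts

**Problem setup.** Fix a horizon $h\ge1$. At time $t\ge1$ we observe $z_t=(X_t,V_t)$. The vector $X_t$ records the outcome of the forecast issued at time $t-h$. It lies in a Borel subset of the probability simplex in $\mathbb R^K$ that contains the vertices. The side information $V_t$ lies in a standard Borel space. Let $\mathcal F_t=\sigma(z_1,\dots,z_t)$, with $\mathcal F_0$ trivial.

Fix $\mu\in(0,1]^K$ with $\sum_k\mu_k\ge1$. The null hypothesis $\mathcal P$ consists of all laws satisfying
$$
\mathbb E(X_{t,k}\mid\mathcal F_{t-h})\le\mu_k,\qquad t\ge h,\quad k\in[K].\tag{1}
$$
No stationarity or mixing is assumed under the null. If $\sum_k\mu_k=1$, the inequalities are equalities. We write $Y_{t,k}=X_{t,k}/\mu_k$ and $c=1/\min_k\mu_k$, so that $0\le Y_{t,k}\le c$.

**Prediction intervals.** Let $\mathrm{err}_t$ indicate that $y_t$ violates the bound issued at time $t-h$, and put $X_t=(\mathrm{err}_t,1-\mathrm{err}_t)$. The choice $\mu=(\alpha,1-\alpha)$ expresses exact conditional coverage, and we call it the *single-tail case*. The choice $\mu=(\alpha,1)$ expresses conditional coverage of at least $1-\alpha$. Three categories handle both tails of an interval, and more handle several quantiles. Replacing $\mathrm{err}_t$ by a loss differential rescaled to $[0,1]$ gives the hypothesis of conditional equal predictive ability.

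**Tests and e-variables.** A *sequential test of level* $\epsilon$ is a stopping time $\tau$ with $P(\tau<\infty)\le\epsilon$ for all $P\in\mathcal P$. This includes fixed-sample tests. An *e-variable at time* $n$ is an $\mathcal F_n$-measurable $G\ge0$ with $\mathbb E_PG\le1$ for all $P\in\mathcal P$. Each test gives the e-variables $\mathbf 1\{\tau\le n\}/\epsilon$.

## 3 Betting with delayed settlement

Write $|\theta|=\sum_k\theta_k$ and $\Theta=\{\theta\in[0,1]^K:|\theta|\le1\}$. Given adapted $\theta_t\in\Theta$, define an **account** by $E_0=1$ and
$$
E_t=(1-|\theta_{t-1}|)\,E_{t-1}+(\theta_{t-h}\cdot Y_t)\,E_{t-h},\tag{2}
$$
where the second term is zero for $t<h$. Here $E_t$ is the cash in hand at time $t$. The *stakes* $u_t=\theta_tE_t$ are paid at once and return $u_t\cdot Y_{t+h}$ after $h$ periods. The recursion and the constraints $u_t\ge0$, $|u_t|\le E_t$ are affine in the stakes. Countable convex combinations of accounts are therefore accounts.

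Splitting keeps $h$ separate funds. In (2), the proceeds of any forecast can finance a bet on any later forecast.

**Proposition 1 (Validity).** *For every account, every $P\in\mathcal P$ and every finite stopping time $\tau$, we have $\mathbb E_PE_\tau\le1$. Moreover, $P(\sup_tE_t\ge1/\epsilon)\le\epsilon$.*

The proof is in Appendix A1. The next result shows that no other construction is needed.

**Theorem 1 (Completeness).** *Let $G$ be an e-variable at time $n$, and let $Q$ be any law of the data. There is an account with $E_n\ge G$, $Q$-almost surely.*

The proof is in Appendix A3. On a countable observation space, a law $Q$ of full support gives domination on every path.

One simple account is an exact counterpart of the Diebold–Mariano test.

**Proposition 2 (An explicit account).** *In the single-tail case, let $\lambda_t$ be $\mathcal F_{t-h}$-measurable with $|\lambda_t|\le1/(4h)$. For $t\ge h$, put $x_t=\lambda_t(\mathrm{err}_t-\alpha)$ and*
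$$
B_t=B_{t-1}+x_tB_{t-h},\tag{3}
$$
*with $x_t=0$ and $B_t=1$ for $t<h$. There is an account with $E_t\ge B_t/2>0$ for all $t$. For an absolute constant $C$, on every path,*
$$
\Big|\log B_n-\sum_{t\le n}x_t+\frac12\sum_{s,t\le n,\ |s-t|<h}x_sx_t\Big|\le Ch^2\sum_{t\le n}|x_t|^3.\tag{4}
$$

The proof is in Appendix A1. Rejecting when $B_t\ge2/\epsilon$ has level $\epsilon$. The double sum in (4) is $n$ times the usual uncentered, truncated estimator of the long-run variance. Expanding (3) shows that $B_n$ is the sum of $\prod_{t\in A}x_t$ over all sets $A\subseteq[n]$ with gaps of at least $h$. Its positivity and expansion are one-dimensional instances of the theory of independence polynomials (Scott and Sokal, 2005).

## 4 The optimal rate of evidence

From now on, the alternative $Q$ is the law of a stationary ergodic sequence $(z_t)_{t\in\mathbb Z}$ with shift $T$. Expectations refer to $Q$, and $\mathcal G_t=\sigma(z_s:s\le t)$. Tests still observe only $z_1,z_2,\dots$.

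### 4.1 A universally optimal test

Let $b_L$ be the supremum of $\mathbb E\log E_L$ over accounts adapted to $(\mathcal G_t)$, and define
$$
r(Q)=\sup_{L\ge h}b_L/L.
$$
A *deflator* is a nonnegative, integrable, adapted process $Z$ satisfying
$$
\mathbb E(Z_{t+1}\mid\mathcal G_t)\le Z_t,\qquad \mathbb E(Z_{t+h}Y_{t+h,k}\mid\mathcal G_t)\le Z_t,\quad k\in[K].\tag{5}
$$

**Theorem 2 (Optimal rate).** *There is an account $E^*$, adapted to $(\mathcal F_t)$ and not depending on $Q$, such that the following hold for every stationary ergodic $Q$.*

*(a) Almost surely, $n^{-1}\log E_n^*\to r(Q)$. If $r(Q)>0$, the level-$\epsilon$ test $\tau^*_\epsilon=\inf\{n:E_n^*\ge1/\epsilon\}$ satisfies*
$$
\frac{\tau_\epsilon^*}{\log(1/\epsilon)}\to\frac1{r(Q)}\quad\text{almost surely as }\epsilon\downarrow0.
$$

*(b) Any e-variables $G_n$ at times $n$ satisfy $\limsup_nn^{-1}\log G_n\le r(Q)$ almost surely. For any level-$\epsilon$ tests $\tau_\epsilon$, even ones designed for $Q$, and any $r'>r(Q)$,*
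$$
Q\{\tau_\epsilon\le\log(1/\epsilon)/r'\}\to0\quad\text{as }\epsilon\downarrow0.
$$

*(c) For all $L\ge h$, we have $b_L/L\le r(Q)\le(b_L+\log c)/L$. Moreover,*
$$
r(Q)=\inf_Z\ \liminf_{n\to\infty}\frac1n\,\mathbb E\log\frac1{Z_n},\tag{6}
$$
*where the infimum is over deflators with $Z_0=1$. Finally, $r(Q)>0$ if and only if $\mathbb E(X_{h,k}\mid\mathcal G_0)>\mu_k$ with positive probability for some $k$.*

The proof is in Appendix A4. Every stationary ergodic failure of conditional coverage thus yields exponentially growing evidence, even when long-run coverage is exactly nominal.

The case $L=h$ describes splitting. Each of its funds is multiplied, once every $h$ periods, by a factor $1-|\theta_t|+\theta_t\cdot Y_{t+h}$. When $T^h$ is ergodic, the best growth rate of such a fund is the log-optimal one (Algoet and Cover, 1988), namely
$$
r_{\rm split}(Q)=b_h/h.
$$
Taking the average or maximum of the funds cannot raise this rate. For a single tail with binary indicators, Kelly's formula gives $b_h=\mathbb E\,\mathrm{kl}\big(\mathbb E(\mathrm{err}_h\mid\mathcal G_0),\alpha\big)$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

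### 4.2 Small coverage errors

Consider the single-tail case, allowing $\mathrm{err}_t\in[0,1]$. Put $v=\alpha(1-\alpha)$ and
$$
m_t=\mathbb E(\mathrm{err}_t\mid\mathcal G_{t-h})-\alpha,\qquad\xi_t=\mathrm{err}_t-\alpha-m_t.
$$
Thus $m_t$ is the conditional coverage error. An *instrument* is a sequence $\lambda_t=\lambda_0\circ T^t$ with $\lambda_0$ bounded and $\mathcal G_{-h}$-measurable. Define
$$
\sigma^2(\lambda)=\sum_{|j|<h}\mathbb E(\lambda_0\xi_0\lambda_j\xi_j),\qquad I(Q)=\sup_{\lambda\ne0}\frac{(\mathbb E\lambda_0m_0)^2}{\sigma^2(\lambda)}.
$$
The quantity $I(Q)$ is the information in Hansen's bound. For small errors, it is the largest squared standardized drift per observation of an instrumented $t$-statistic. We assume that overlapping bets cannot cancel each other's risk: for some $\kappa>0$,
$$
\mathbb E\Big(\sum_{t=1}^n\lambda_t\xi_t\Big)^2\ge\kappa\sum_{t=1}^n\mathbb E\lambda_t^2\tag{7}
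$$
for all $n$ and all bounded $\mathcal G_{t-h}$-measurable $\lambda_t$. Section 5 verifies this for Gaussian linear processes.

**Theorem 3 (Local rate).** *There is $C=C(h,\alpha,\kappa)$ such that, whenever (7) holds and $|m_0|\le\delta\le1/2$ almost surely,*
$$
\Big|r(Q)-\frac{I(Q)}2\Big|\le\frac{C\delta^2}{\log(1/\delta)}.
$$

The proof is in Appendix A5. Under its normal approximation, the best $t$-test needs about $2\log(1/\epsilon)/I(Q)$ observations. By Theorems 2 and 3, the exact test $\tau^*_\epsilon$ needs the same number, as first $\epsilon$ and then $\delta$ tend to zero with $I(Q)\asymp\delta^2$. It does not need to know the optimal instrument, and no valid test does better.

**Corollary 1.** *If, in addition, the indicators are binary, then*
$$
r_{\rm split}(Q)=\frac{\mathbb Em_0^2}{2hv}+O(\delta^3),\qquad\frac{I(Q)}2\ge\frac{\mathbb Em_0^2}{2\{h(v+\delta)-(h-1)\kappa\}}.
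$$

The proof is in Appendix A5. Under (7), splitting is therefore locally inefficient at every horizon $h\ge2$.

### 4.3 Long horizons

The local formula must fail when $h\delta$ is large. If $|m_0|\le\delta$, then $Z_t=(1+c\delta)^{-t/h}$ is a deflator, so (6) gives $r(Q)\le c\delta/h$. For independent indicators we can describe the whole transition.

**Theorem 4 (Long-horizon rate).** *Let $\mu=(\alpha,1-\alpha)$ or $\mu=(\alpha,1)$. Suppose that $\mathrm{err}_t$ is Bernoulli$(\beta)$ and independent of $\mathcal G_{t-1}$, with $\alpha<\beta<1$. Define*
$$
J_h(\beta)=\min_{\alpha\le\gamma\le\beta}\Big\{\mathrm{kl}(\beta,\gamma)+\frac1h\log\frac\gamma\alpha\Big\}.
$$
*Then $r(Q)\le J_h(\beta)$ for all $h$, and $r(Q)/J_h(\beta)\to1$ as $h\to\infty$, uniformly over such $Q$.*

The proof is in Appendix A6. For $h\ge2$, differentiation gives the minimizer $\gamma=\max\{\alpha,(h\beta-1)/(h-1)\}$. With $\delta=\beta-\alpha$, there are two regimes.

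- If $\delta\le(1-\alpha)/h$, then $J_h(\beta)=\mathrm{kl}(\beta,\alpha)$. This is the one-step rate, and it is $h$ times the rate of splitting.
- If $h\delta\to\infty$, then $J_h(\beta)\sim h^{-1}\log(\beta/\alpha)$, which is of first order in $\delta$.

For fixed $\alpha$, $J_h(\beta)\asymp\min(\delta^2,\delta/h)$. The optimal sample size is thus of order $(\delta^{-2}+h\delta^{-1})\log(1/\epsilon)$, compared with $h\delta^{-2}\log(1/\epsilon)$ for splitting.

## 5 Example: Gaussian linear processes

Let $w_t$ be i.i.d. standard normal innovations that generate $(\mathcal G_t)$. The optimal $h$-step errors of a linear process have the moving-average form
$$
e_{t|t-h}=w_t+\sum_{i=1}^{h-1}\vartheta_iw_{t-i}.
$$
Suppose that the upper bound is slightly too low, so that $\mathrm{err}_t=\mathbf 1\{e_{t|t-h}>q_\delta\}$ has mean $\alpha+\delta$. Denote the resulting law by $Q_\delta$.

**Corollary 2.** *For fixed $h$ and any coefficients $\vartheta_i$, condition (7) holds with a common $\kappa>0$ for all small $\delta$, and $r(Q_\delta)\sim I(Q_\delta)/2$. For an AR(1) process with coefficient $|\phi|<1$,*
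$$
\liminf_{\delta\downarrow0}\frac{r(Q_\delta)}{r_{\rm split}(Q_\delta)}\ge h\,\frac{1-|\phi|}{1+|\phi|}.
$$

The proof is in Appendix A7. For $\phi=0.5$ and $h=24$, splitting needs at least eight times as many observations in this limit.

## 6 Conclusion and discussion

Conditional coverage of multi-step forecasts can be tested exactly, and at arbitrary stopping times, without separating the forecasts into residue classes. The recursion (2) matches every valid test, and one instance of it is optimal against all stationary ergodic alternatives. The cost of a small violation is governed by the dependence actually present in the errors. The horizon imposes a separate limit because each stake is tied up for $h$ periods.

Our optimality statements concern exponential rates and small significance levels. The universal account is a countable mixture, and we do not claim that it is efficient to compute. The explicit recursion (3) takes constant time per step and attains the local rate when given a suitable instrument.

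Several horizons can share one account, and the proof of Proposition 1 carries over. Optimality for that joint problem is open, because intervals issued for the same target at different origins can hedge one another.

## Appendix

Set $u_t=0$ for $t<0$. In terms of stakes, (2) reads
$$
E_{t+1}=E_t-|u_t|+u_{t+1-h}\cdot Y_{t+1}.
$$
The *book value* $B_t=E_t+\sum_{t-h<s<t}|u_s|$ satisfies
$$
B_{t+1}=B_t+u_{t+1-h}\cdot Y_{t+1}-|u_{t+1-h}|\le cB_t,\tag{8}
$$
so $E_t\le c^t$. Cancelling the stakes placed after time $n-h$ can only raise $E_n$. We do this whenever only $E_n$ matters. In the single-tail case,
$$
u_t\cdot Y_{t+h}-|u_t|=\Big(\frac{u_{t,1}}\alpha-\frac{u_{t,2}}{1-\alpha}\Big)(\mathrm{err}_{t+h}-\alpha).\tag{9}
$$

### A1 Proofs of Propositions 1 and 2

*Proposition 1.* Put $M_t=E_t+\sum_{t-h<s<t}u_s\cdot\mathbb E_P(Y_{s+h}\mid\mathcal F_t)$. Then $M_0=1$ and $M_t\ge E_t\ge0$. By (1),
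$$
\mathbb E_P(M_{t+1}\mid\mathcal F_t)=M_t-|u_t|+u_t\cdot\mathbb E_P(Y_{t+h}\mid\mathcal F_t)\le M_t.
$$
Optional stopping and the maximal inequality for nonnegative supermartingales give both claims. ∎

*Proposition 2.* The returns $\rho_t=B_t/B_{t-1}-1$ satisfy
$$
\rho_t=x_t\prod_{j=1}^{h-1}(1+\rho_{t-j})^{-1}.
$$
Since $(1-1/(2h))^{h-1}\ge1/2$, induction gives $|\rho_t|\le2|x_t|\le1/(2h)$. Hence $B_t>0$, and $B_{t-j}\le2B_t$ for $0\le j<h$.

Take $u_t=B_t(\alpha\lambda_{t+h}^+,(1-\alpha)\lambda_{t+h}^-)$. By (8) and (9), the book value is the process (3). These stakes are feasible because
$$
E_t-|u_t|=B_t-\sum_{j=0}^{h-1}|u_{t-j}|\ge B_t/2.
$$

Let $A_t=\sum_{j=0}^{2h-2}|x_{t-j}|\le1/2$. The product formula gives $\rho_{t-j}=x_{t-j}(1+O(A_t))$ for $0\le j<h$, with absolute constants. Substituting this back gives
$$
\rho_t=x_t\Big(1-\sum_{j=1}^{h-1}x_{t-j}+O(A_t^2)\Big).
$$
Therefore
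$$
\log(1+\rho_t)=x_t-\tfrac12x_t^2-x_t\sum_{j=1}^{h-1}x_{t-j}+O(|x_t|A_t^2).
$$
Sum over $t\le n$. Hölder's inequality gives $\sum_t|x_t|A_t^2\le4h^2\sum_t|x_t|^3$, which proves (4). ∎

### A2 Two lemmas on deflators

A deflator on $\{0,\dots,n\}$ is required to satisfy (5) whenever the indices are at most $n$. In this subsection $Q$ is arbitrary, and the filtration $(\mathcal H_t)$ is either $(\mathcal F_t)$ or $(\mathcal G_t)$.

**Lemma 1.** *Every deflator on $\{0,\dots,n\}$ and every account satisfy $\mathbb E(Z_nE_n\mid\mathcal H_0)\le Z_0$. Every integrable, $\mathcal H_n$-measurable $Z_n\ge0$ is the terminal value of a deflator for which some account attains equality.*

*Proof.* For $t<n$, (5) gives
$$
Z_tE_t\ge\mathbb E\{Z_{t+1}(E_t-|u_t|)+Z_{t+h}\,u_t\cdot Y_{t+h}\mid\mathcal H_t\},
$$
where the last term is absent for $t>n-h$. Sum over $t<n$ and condition on $\mathcal H_0$. The right side becomes $\sum_{t=1}^n\mathbb E(Z_tE_t\mid\mathcal H_0)$, and cancellation proves the inequality.

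Given $Z_n$, define backwards
$$
Z_t=\max\Big\{\mathbb E(Z_{t+1}\mid\mathcal H_t),\ \max_k\mathbb E(Z_{t+h}Y_{t+h,k}\mid\mathcal H_t)\Big\},
$$
omitting the second entry when $t+h>n$. This is a deflator. Take $\theta_t=0$ if the first entry attains the maximum. Otherwise, let $\theta_t$ be the unit vector of the first maximizing $k$. All the inequalities above are then equalities. ∎

**Lemma 2.** *Let $Z$ be a deflator on $\{0,\dots,n\}$ for $(\mathcal F_t)$, with $Z_0=1$. There is $P\in\mathcal P$ with $\mathbb E_PG\ge\mathbb E_Q(Z_nG)$ for all $\mathcal F_n$-measurable $G\ge0$.*

*Proof.* Put $Z_{n+1}=0$. Draw a hidden time $\zeta\in\{1,\dots,n+1\}$ together with $z_1,\dots,z_{\zeta-1}$ according to
$$
P(\zeta=t+1,A)=\mathbb E_Q\big[\{Z_t-\mathbb E_Q(Z_{t+1}\mid\mathcal F_t)\}\mathbf 1_A\big],\qquad A\in\mathcal F_t,\quad0\le t\le n.
$$
These masses are nonnegative and sum to one. Telescoping gives
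$$
P(\zeta>t,A)=\mathbb E_Q(Z_t\mathbf 1_A),\qquad A\in\mathcal F_t.\tag{10}
$$
At $t=n$ this is the required domination. It remains to continue the path so that (1) holds.

For $h\le s\le n$, define the slack
$$
d_{s,k}=\mu_kZ_{s-h}-\mathbb E_Q(Z_sX_{s,k}\mid\mathcal F_{s-h})\ge0.
$$
Let $\nu_s=d_s/|d_s|$, with $\nu_s=\mu/|\mu|$ if $d_s=0$. Since $|X_s|=1\le|\mu|$,
$$
|d_s|\ge Z_{s-h}-\mathbb E_Q(Z_s\mid\mathcal F_{s-h}).\tag{11}
$$
Given $\zeta$ and the initial segment, generate $z_s$ for $s\ge\zeta$ independently, with $V_s$ equal to a fixed value. Let $X_s$ be a random vertex. Its law is $\nu_s$ if $h\le s\le n$ and $s-h<\zeta$, and $\mu/|\mu|$ otherwise.

Take $h\le s\le n$ and $A\in\mathcal F_{s-h}$. By (10) and (11),
$$
\begin{aligned}
\mathbb E_P(X_{s,k}\mathbf 1_A;\zeta>s-h)&=\mathbb E_Q(Z_sX_{s,k}\mathbf 1_A)+\mathbb E_Q\{(Z_{s-h}-Z_s)\nu_{s,k}\mathbf 1_A\}\\
&\le\mathbb E_Q\{(Z_sX_{s,k}+d_{s,k})\mathbf 1_A\}\\
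&=\mu_kP(\zeta>s-h,A).
\end{aligned}
$$
On $\{\zeta\le s-h\}$, and for all $s>n$, the vector $X_s$ is a fresh draw with mean $\mu/|\mu|\le\mu$. Thus (1) holds. ∎

The value of $V_s$ after time $\zeta$ plays no role. If $V_s$ records responses and interval bounds, it can instead be chosen to agree with $X_s$, provided that each category is possible under each issued interval.

### A3 Proof of Theorem 1

The stake sequences $(u_0,\dots,u_{n-1})$ that are feasible $Q$-almost surely form a bounded, closed, convex subset of an $L^2(Q)$ space. Each agrees almost surely with the stakes of an account: take $\theta_t=u_t/E_t$ where this lies in $\Theta$, and zero elsewhere. The map from stakes to $E_n$ is affine and continuous. Hence the set $\mathcal W_n$ of terminal values is convex and weakly compact, and $\mathcal C=\mathcal W_n-L^2_+(\mathcal F_n)$ is convex and closed.

Let $G'=\min(G,c^n+1)$, and suppose that $G'\notin\mathcal C$. Separation gives $Z_n\in L^2(\mathcal F_n)$ with
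$$
\mathbb E_Q(Z_nG')>\sup_{f\in\mathcal C}\mathbb E_Q(Z_nf).
$$
Necessarily $Z_n\ge0$ and $Z_n\ne0$. Lemma 1 extends $Z_n$ to a deflator whose initial value equals $\mathbb E_Q(Z_nE_n)$ for some account. Therefore
$$
0<\mathbb E_QZ_n\le Z_0<\mathbb E_Q(Z_nG').
$$
Lemma 2, applied to $Z/Z_0$, gives $P\in\mathcal P$ with $\mathbb E_PG>1$, a contradiction. So $G'\le E_n$ almost surely for some account. As $E_n\le c^n$, this forces $G=G'$ almost surely. ∎

### A4 Proof of Theorem 2

We use the following consequence of Birkhoff's theorem. For integrable $\varphi$, each average $N^{-1}\sum_{i<N}\varphi\circ T^{j+iL}$ converges almost surely. By ergodicity of $T$, the mean of these limits over $L$ consecutive values of $j$ is $\mathbb E\varphi$.

*Step 1: the universal account.* Fix a countable algebra generating the Borel sets of the observation space. A *template* consists of integers $L\ge h$ and $\ell\ge0$, a rational $\eta\in(0,1)$, and functions $\theta_0,\dots,\theta_{L-h}$. Each $\theta_t$ is a function of $(z_{1-\ell},\dots,z_t)$ with rational values in $\Theta$. It is constant on the cells of a finite partition into products of sets from the algebra. There are countably many templates. Write $f=\eta+(1-\eta)E_L$, where $E$ is the account with these fractions and no later stakes.

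For each template and start time $j\ge\ell$, define an $(\mathcal F_t)$-adapted account as follows. It holds cash until time $j$. In each subsequent block of length $L$, it sets aside a fraction $\eta$ of its cash and runs the shifted template with the rest. Block $i$ multiplies its cash by $f\circ T^{j+iL}$. Within a block, its cash stays at least $\eta$ times the starting value.

Let $E^*$ be a convex combination of all these accounts with positive weights. Taking the best of $L$ consecutive start times gives
$$
\liminf_nn^{-1}\log E^*_n\ge L^{-1}\mathbb E\log f\quad\text{almost surely}.
$$
Every $\mathcal G_t$-measurable $\theta_t$ is a limit in $Q$-probability of template functions, and $E_L$ is a polynomial in the $\theta_t$ and $Y_t$. By bounded convergence, followed by $\eta\downarrow0$, the supremum of $\mathbb E\log f$ over templates of length $L$ is at least $b_L$. Thus
$$
\liminf_nn^{-1}\log E_n^*\ge r(Q)\quad\text{almost surely}.\tag{12}
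$$

*Step 2: the optimal block.* Fix $L\ge h$ and use the filtration $(\mathcal G_t)$. As in Appendix A3, $\mathcal W_L$ is convex and weakly compact. The functional $\mathbb E\log$ is concave on this set. It is upper semicontinuous by Fatou's lemma, hence weakly upper semicontinuous. It therefore attains its maximum $b_L\ge0$ at some $W$, and $\log W$ is integrable.

For any $E_L\in\mathcal W_L$ and $0<s\le1/2$, optimality gives
$$
\mathbb E\big[s^{-1}\log\{1+s(E_L/W-1)\}\big]\le0.
$$
The integrand is at least $-2\log2$, so Fatou's lemma gives $\mathbb E(E_L/W)\le1$. Apply this to the account that follows $E$ on a set in $\mathcal G_0$ and the optimal account elsewhere. This yields $\mathbb E(E_L/W\mid\mathcal G_0)\le1$. In particular, $1/W$ is integrable. By Lemma 1, there is a deflator $\tilde Z$ on $\{0,\dots,L\}$ with $\tilde Z_L=1/W$ and $\tilde Z_0\le1$.

*Step 3: joining blocks.* Define $Z_0=1$ and
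$$
Z_{iL+s}=c^{-1}Z_{iL}\,(\tilde Z_s\circ T^{iL}),\qquad i\ge0,\quad1\le s\le L.
$$
This is a supermartingale with $\mathbb E(Z_{iL+1}\mid\mathcal G_{iL})\le Z_{iL}/c$. If $iL<t$ and $t+h\le(i+1)L$, the second inequality in (5) is inherited from $\tilde Z$. Otherwise $t\le iL<t+h$ for some $i$, and
$$
\mathbb E(Z_{t+h}Y_{t+h,k}\mid\mathcal G_t)\le c\,\mathbb E(Z_{iL+1}\mid\mathcal G_t)\le\mathbb E(Z_{iL}\mid\mathcal G_t)\le Z_t.
$$
So $Z$ is a deflator. For $0\le j<L$, the same reasoning applies to the process equal to $c^{-t}$ for $t\le j$ and to $c^{-j}Z_{t-j}\circ T^j$ afterwards.

*Step 4: the converse.* With $N=\lceil n/L\rceil$, put
$$
\Pi_{n,j}=c^{j+N}\prod_{i<N}W\circ T^{j+iL},\qquad\Pi_n=\min_{0\le j<L}\Pi_{n,j}.
$$
An e-variable $G_n$ at time $n$ is also one at time $j+NL$. Theorem 1, Lemma 1 and Step 3 give $\mathbb E(G_n/\Pi_{n,j})\le1$. Hence $\mathbb E(G_n/\Pi_n)\le L$. By Birkhoff's theorem,
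$$
\lim_nn^{-1}\log\Pi_n\le(b_L+\log c)/L\quad\text{almost surely}.
$$
Markov's inequality and the Borel–Cantelli lemma give $G_n\le n^2\Pi_n$ eventually. Thus, almost surely,
$$
\limsup_nn^{-1}\log G_n\le(b_L+\log c)/L\le r(Q)+(\log c)/L.
$$
Letting $L\to\infty$ proves the first claim of (b). Taking $G_n=E_n^*$ and using (12) proves the two-sided bound in (c) and the limit of $n^{-1}\log E_n^*$. The limit for $\tau^*_\epsilon$ follows by inversion.

For the second claim of (b), choose $L$ and $r''$ with $(b_L+\log c)/L<r''<r'$. Take $n=\lfloor\log(1/\epsilon)/r'\rfloor$ and $G_n=\mathbf 1\{\tau_\epsilon\le n\}/\epsilon$. Then
$$
Q(\tau_\epsilon\le n)\le Q(\Pi_n>e^{nr''})+L\epsilon e^{nr''}\to0.
$$

*Step 5: the rest of (c).* For any deflator with $Z_0=1$, Lemma 1 and Jensen's inequality give $b_n\le\mathbb E\log(1/Z_n)$. Since $b_n/n\to r(Q)$, the infimum in (6) is at least $r(Q)$. The deflator of Step 3 has $\mathbb E\log(1/Z_{NL})=N(b_L+\log c)$. Letting $L\to\infty$ gives equality.

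If $\mathbb E(X_{h,k}\mid\mathcal G_0)>\mu_k$ on an event of positive probability, a small stake on category $k$ on that event gives $b_h>0$. If there is no such event, $Z\equiv1$ is a deflator and $r(Q)=0$. ∎

### A5 Proofs of Theorem 3 and Corollary 1

Constants $C$ depend only on $h,\alpha,\kappa$. Since $r(Q)\le\log c$ and $I(Q)\le1/\kappa$, we may assume that $\delta$ is small. Write $\omega=\delta^2/\log(1/\delta)$.

We use the martingale decomposition of Gordin (1969). For bounded $\mathcal G_{s-h}$-measurable $\lambda_s$, let
$$
\Delta_{t,s}=\mathbb E(\mathrm{err}_s\mid\mathcal G_t)-\mathbb E(\mathrm{err}_s\mid\mathcal G_{t-1}),\qquad D_t(\lambda)=\sum_{s=t}^{t+h-1}\lambda_s\Delta_{t,s}.
$$
Then $|\Delta_{t,s}|\le1$, $\xi_s=\sum_{t=s-h+1}^s\Delta_{t,s}$, and the $D_t(\lambda)$ are martingale differences. If only finitely many $\lambda_s$ are nonzero,
$$
\mathbb E\Big(\sum_s\lambda_s\xi_s\Big)^2=\sum_t\mathbb ED_t(\lambda)^2.\tag{13}
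$$
For an instrument, applying (13) and (7) to long sums gives $\sigma^2(\lambda)=\mathbb ED_0(\lambda)^2\ge\kappa\mathbb E\lambda_0^2$. Put
$$
\Phi(\lambda)=\mathbb E\lambda_0m_0-\sigma^2(\lambda)/2.
$$
Optimizing the scale of $\lambda$ shows that $\sup\Phi=I(Q)/2$.

We also need a truncation fact. If $\Gamma\ge0$ and $\mathbb E\min(\Gamma,1)^2\le C\delta^2$, then
$$
a^2\Pr(\Gamma>a)\le2C\omega\quad\text{for some }a\in[\delta^{1/2},\delta^{1/4}].\tag{14}
$$
Indeed, $\int_0^1a^2\Pr(\Gamma>a)\,da/a\le C\delta^2/2$, and the stated interval has mass $\frac14\log(1/\delta)$ under $da/a$.

*Lower bound.* Choose an instrument with $\Phi(\lambda)\ge\max\{0,I(Q)/2-\delta^3\}$. Since $\Phi(\lambda)\ge0$, we have $\mathbb E\lambda_0^2\le4\delta^2/\kappa^2$. Apply (14) to $\Gamma=\max_{0\le s<h}|\lambda_s|$, and set $\lambda'_s=\lambda_s\mathbf 1\{|\lambda_s|\le a\}$.

Truncation changes $\mathbb E\lambda_0m_0$ by at most $\delta\mathbb E\lambda_0^2/a\le C\delta^{5/2}$. Also $D_0(\lambda')=D_0(\lambda)$ on $\{\Gamma\le a\}$, while $|D_0(\lambda')|\le ha$ always. Hence $\Phi(\lambda')\ge I(Q)/2-C\omega$.

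For small $\delta$ we have $a\le1/(4h)$. Proposition 2 is a pathwise statement, so it applies with the filtration $(\mathcal G_t)$ and $x_t=\lambda'_t(\xi_t+m_t)$. Take expectations in (4), divide by $n$ and let $n\to\infty$. This gives
$$
r(Q)\ge\Phi(\lambda')-C(\delta+a)\mathbb E\lambda_0^2\ge I(Q)/2-C\omega.
$$

*Upper bound, Step 1: an expression for growth.* Fix $L\ge h$. Take the account that keeps $1/2$ in cash and follows the optimal account of length $L$ with the rest. Its terminal value $(1+W)/2$ is at least $\max(\sqrt W,W/2)$, so
$$
\mathbb E\log E_L\ge\max(0,b_L-\log2).
$$
Define its value before and after the stakes at time $t$ by
$$
M_t=E_t+\sum_{t-h<s<t}u_s\cdot\mathbb E(Y_{s+h}\mid\mathcal G_t),\qquad M_t^+=M_t-|u_t|+u_t\cdot\mathbb E(Y_{t+h}\mid\mathcal G_t).
$$
Both are bounded and at least $1/2$, with $M_0=1$ and $M_L=E_L$. Put
$$
\lambda_{t+h}=\frac1{M_t}\Big(\frac{u_{t,1}}\alpha-\frac{u_{t,2}}{1-\alpha}\Big).
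$$
Then $|\lambda_s|\le c$, and $\lambda_s=0$ unless $h\le s\le L$. By (9), $M_t^+=M_t(1+\lambda_{t+h}m_{t+h})$ and
$$
R_t:=\frac{M_t}{M_{t-1}^+}-1=\sum_{s=t}^{t+h-1}\frac{M_{s-h}}{M^+_{t-1}}\lambda_s\Delta_{t,s}.\tag{15}
$$
In particular, $\mathbb ER_t=0$. Set $R_t=0$ for $t\le0$.

Write $\langle f_t\rangle=L^{-1}\sum_{t=1}^L\mathbb Ef_t$ and $\psi(x)=x-\log(1+x)$. Note that $\psi(x)\ge\min(x^2,1)/4$. With $\Psi=\langle\psi(R_t)\rangle$ and $\Lambda=\langle\lambda_t^2\rangle$, telescoping $\log M_L$ gives
$$
0\le L^{-1}\mathbb E\log E_L\le\langle\lambda_tm_t\rangle-\Psi\le\delta\sqrt\Lambda-\Psi.\tag{16}
$$

*Step 2: the bets are small.* Let $R_t^*=\max_{t-h<i\le t}|R_i|$. Each ratio $M^+_{t-1}/M_{s-h}$ in (15) is a product of at most $2h$ factors, each within $\max(R_t^*,c\delta)$ of one. So there are $C_1$ and $a_0\in(0,1/2)$, depending only on $h$ and $\alpha$, such that
$$
|D_t(\lambda)-R_t|\le C_1a\sum_{s=t}^{t+h-1}|\lambda_s|\quad\text{whenever }\max(R_t^*,\delta)\le a\le a_0.\tag{17}
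$$
Decrease $a_0$ so that $2C_1^2a_0^2h^2\le\kappa/2$, and assume $\delta^{1/4}\le a_0$. On $\{R_t^*\le a_0\}$, (17) gives
$$
D_t(\lambda)^2\le8\psi(R_t)+2C_1^2a_0^2h\sum_{s=t}^{t+h-1}\lambda_s^2.
$$
On the complement, $D_t(\lambda)^2\le h^2c^2\le C\sum_{t-h<i\le t}\psi(R_i)$. With (7) and (13), these bounds yield
$$
\kappa\Lambda\le\langle D_t(\lambda)^2\rangle\le C\Psi+\kappa\Lambda/2.
$$
Combining this with (16) gives $\Lambda\le C\delta^2$ and $\Psi\le C\delta^2$.

*Step 3: truncation.* Let $\Gamma_t=\max\{R_t^*,|\lambda_t|,\dots,|\lambda_{t+h-1}|\}$. Step 2 gives $\langle\min(\Gamma_t,1)^2\rangle\le C\delta^2$. Apply (14), with $t$ uniform on $[L]$, to choose $a$. Set $\lambda_s'=\lambda_s\mathbf 1\{|\lambda_s|\le a\}$.

On $\{\Gamma_t\le a\}$, (17) and a Taylor expansion of $\psi$ give
$$
D_t(\lambda')^2=D_t(\lambda)^2\le2\psi(R_t)+Ca\Gamma_t^2.
$$
Elsewhere, $D_t(\lambda')^2\le h^2a^2$. Thus $\langle D_t(\lambda')^2\rangle\le2\Psi+C\omega$. Also $\langle(\lambda_t-\lambda'_t)m_t\rangle\le\delta\Lambda/a\le C\omega$. By (16),
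$$
\frac{b_L-\log2}L\le\langle\lambda'_tm_t\rangle-\tfrac12\langle D_t(\lambda')^2\rangle+C\omega.\tag{18}
$$

*Step 4: averaging over time.* Define an instrument by $\bar\lambda_0=L^{-1}\sum_{s=1}^L\lambda_s'\circ T^{-s}$. Then $\mathbb E\bar\lambda_0m_0=\langle\lambda_t'm_t\rangle$. Since $D_t(\lambda')$ vanishes outside $[L]$,
$$
D_0(\bar\lambda)=L^{-1}\sum_{t=1}^LD_t(\lambda')\circ T^{-t}.
$$
Jensen's inequality gives $\sigma^2(\bar\lambda)\le\langle D_t(\lambda')^2\rangle$. The right side of (18) is therefore at most $\Phi(\bar\lambda)+C\omega\le I(Q)/2+C\omega$. Letting $L\to\infty$ proves Theorem 3. ∎

*Corollary 1.* The first claim is the Taylor expansion of $\mathrm{kl}(\alpha+m_0,\alpha)$. For the second, put $S(w)=\sum_{t=1}^nw^tm_t\xi_t$ for each $h$th root of unity $w$. Distinct terms in the same residue class are orthogonal, and $\mathbb E(\xi_0^2\mid\mathcal G_{-h})\le v+\delta$. Hence
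$$
\sum_w\mathbb E|S(w)|^2=hn\,\mathbb E(m_0^2\xi_0^2)\le hn(v+\delta)\mathbb Em_0^2.
$$
Applying (7) to real and imaginary parts gives $\mathbb E|S(w)|^2\ge\kappa n\mathbb Em_0^2$. Subtract the $h-1$ terms with $w\ne1$, divide by $n$ and let $n\to\infty$. We obtain
$$
\sigma^2(m)\le\{h(v+\delta)-(h-1)\kappa\}\mathbb Em_0^2.
$$
Taking $\lambda=m$ in the definition of $I(Q)$ finishes the proof. ∎

### A6 Proof of Theorem 4

*Upper bound.* For $\gamma\in[\alpha,\beta]$, let
$$
Z_t=\Big(\frac\alpha\gamma\Big)^{t/h}\prod_{s=1}^t\Big(\frac\gamma\beta\Big)^{\mathrm{err}_s}\Big(\frac{1-\gamma}{1-\beta}\Big)^{1-\mathrm{err}_s}.
$$
This is a supermartingale. It satisfies $\mathbb E(Z_{t+h}\mathrm{err}_{t+h}\mid\mathcal G_t)=\alpha Z_t$ and $\mathbb E\{Z_{t+h}(1-\mathrm{err}_{t+h})\mid\mathcal G_t\}\le(1-\alpha)Z_t$. It is therefore a deflator for either choice of $\mu$, and (6) gives $r(Q)\le J_h(\beta)$.

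*Lower bound.* Take any sequence of alternatives with $h\to\infty$, and put $\delta=\beta-\alpha$. By passing to subsequences, it suffices to treat two cases. Both constructions stake only on miscoverage.

*Case 1: $h\delta\to\infty$.* Let $N=\lceil\sqrt{h/\delta}\rceil$, so that $N/h\to0$ and $N\delta\to\infty$. Stake $1/(N+1)$ at each of the times $0,\dots,N-1$. At $L=N+h-1$,
$$
E_L=\frac{\alpha+S}{\alpha(N+1)},\qquad S\sim\mathrm{Bin}(N,\beta).
$$
The inverse factorial moments of the binomial law give
$$
\mathbb E\frac1{\alpha+S}\le\mathbb E\frac1{S+1}+\frac2\alpha\,\mathbb E\frac1{(S+1)(S+2)}\le\frac1{(N+1)\beta}\Big(1+\frac2{\alpha^2N}\Big).
$$
By Jensen's inequality, $b_L\ge\log(\beta/\alpha)-2/(\alpha^2N)$. Since $\log(\beta/\alpha)\ge\delta$,
$$
r(Q)\ge(1-o(1))\,h^{-1}\log(\beta/\alpha)\ge(1-o(1))J_h(\beta).
$$

*Case 2: $h\delta$ bounded.* Now $\delta\to0$, and Taylor expansion gives
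$$
J_h(\beta)\sim\min_{0\le x\le\delta}\Big\{\frac{(\delta-x)^2}{2v}+\frac x{\alpha h}\Big\}=\lambda_*\delta-\frac{v\lambda_*^2}2,\qquad\lambda_*=\min\Big(\frac\delta v,\frac1{\alpha h}\Big).
$$
Here $\lambda_*\asymp\delta$ and $J_h(\beta)\asymp\delta^2$. Fix $\eta\in(0,1/2)$, and put
$$
\lambda=(1-2\eta)\lambda_*,\qquad N=\lceil h^{3/2}\rceil,\qquad L=N+h-1,\qquad S_t=\lambda\sum_{s=h}^t(\mathrm{err}_s-\alpha).
$$
Stake $\alpha\lambda$ at each time $t<N$, stopping for good once $S_t<-\eta$. Outstanding stakes total at most $h\alpha\lambda\le1-2\eta$. The cash after each stake is therefore at least $\eta$, so the account is feasible and $E_L\ge\eta$.

Let $S^*=\max_{t\le L}|S_t|$ and $g=N\lambda^2$, which tends to zero. The total drift $N\lambda\delta$ is $O(g)$, so Doob's $L^4$ inequality gives $\mathbb E(S^*)^4=O(g^2)$. On $\{S^*\le\eta\}$, we have $E_L=1+S_L$. The polynomial $x-x^2/2-|x|^3$ is at most $\log(1+x)$ for $|x|\le1/2$, and at most $1/2$ everywhere. Consequently,
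$$
\begin{aligned}
\mathbb E\log E_L&\ge\mathbb E\big(S_L-\tfrac12S_L^2-|S_L|^3\big)-\big(\tfrac12+\log\tfrac1\eta\big)Q(S^*>\eta)\\
&=N\big(\lambda\delta-\tfrac12v\lambda^2\big)+o(g).
\end{aligned}
$$
By concavity, $\lambda\delta-v\lambda^2/2\ge(1-2\eta)(\lambda_*\delta-v\lambda_*^2/2)$. Since $L/N\to1$, we get $\liminf r(Q)/J_h(\beta)\ge1-2\eta$. Let $\eta\downarrow0$. ∎

### A7 Proof of Corollary 2

First take $\delta=0$, and condition on $\mathcal G_{t-1}$. As a function of $w_t$, the variable $\Delta_{t,t}$ is a nonconstant step function. For $t<s<t+h$, the variable $\Delta_{t,s}$ is continuous in $w_t$, because $w_s$ has been integrated out. The span of these $h-1$ continuous functions is closed in Gaussian $L^2$ and does not contain the step function. Their squared distance $\varrho_t$ is therefore positive.

This distance depends only on $w_{t-h+1},\dots,w_{t-1}$, so it is independent of $\mathcal G_{t-h}$. Hence
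$$
\mathbb ED_t(\lambda)^2\ge\mathbb E(\lambda_t^2\varrho_t)=\kappa_0\mathbb E\lambda_t^2,\qquad\kappa_0=\mathbb E\varrho_0>0.
$$
By (13), condition (7) holds at $\delta=0$.

For $\delta>0$, the difference $\xi_t^\delta-\xi_t^0$ is independent of $\mathcal G_{t-h}$, with mean zero and variance at most $\delta$. Orthogonality within residue classes and the Cauchy–Schwarz inequality give
$$
\mathbb E\Big\{\sum_t\lambda_t(\xi^\delta_t-\xi^0_t)\Big\}^2\le h\delta\sum_t\mathbb E\lambda_t^2.
$$
By the triangle inequality, (7) holds with $\kappa=\kappa_0/4$ whenever $h\delta\le\kappa_0/4$.

Here $m_t\equiv\delta$, so $I(Q_\delta)\ge\delta^2/\sigma^2(1)$, and $\sigma^2(1)$ is bounded. Theorem 3 then gives $r(Q_\delta)\sim I(Q_\delta)/2$.

For the AR(1) process, the lag-$j$ correlation of the forecast errors is at most $|\phi|^{|j|}$ in absolute value. By Gebelein's (1941) inequality, the absolute correlation between square-integrable functions of two jointly normal variables is at most that between the variables themselves. Thus
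$$
\sigma^2(1)\le(v+\delta)\,\frac{1+|\phi|}{1-|\phi|}.
$$
Comparison with $r_{\rm split}(Q_\delta)\sim\delta^2/(2hv)$ completes the proof. ∎
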